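# A Sharp Growth Threshold for Distributed Adaptive Optimization on Directed Graphs via Relative Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note determines how fast nonconvex local costs with a strongly convex sum may grow if each agent follows its own negative gradient and the coupling is computed from relative states alone. Let a nondecreasing function $M(R)\ge1$ bound the Lipschitz constants of the local gradients on the ball of radius $R$. In dimension at least two, a deterministic algorithm of this kind with locally bounded inputs can converge globally for all such costs if and only if $\int_1^\infty R/M(R)\,\mathrm dR=\infty$. Quartic growth is therefore critical. When the integral is finite, every such algorithm admits a finite-time escape that is invisible in the relative states. When it is infinite, one adaptive algorithm, independent of $M$, converges globally with finite gains on every strongly connected weight-balanced directed graph. The result extends to unbalanced graphs if each agent knows the total weight of its outgoing links. In dimension one, every $M$ can be handled by a gain law chosen according to $M$.**

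***Index Terms*—Adaptive control, distributed optimization, finite escape time, relative information.**

## I. Introduction

Many continuous-time algorithms for distributed optimization share one architecture. Each agent descends its private cost, and a coupling computed from differences of states brings the agents together. The algorithms of [1] and [2] have this form and treat convex local costs on weight-balanced directed graphs. The architecture is also imposed by the application when the gradient is the agent's own drift and only relative states can be sensed.

Li, Ding, Sun and Li [3] made the coupling gains adaptive. They stated that gains driven by relative errors give global convergence whenever the sum of the costs is strongly convex and the local gradients are locally Lipschitz. Zhang *et al.* [4] combined the same gains with an eigenvector estimator for unbalanced graphs, assuming globally Lipschitz gradients. On undirected graphs, nonconvex local costs were treated in [5] by a time-varying funnel coupling.

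In discrete time, Hong *et al.* [6] showed that three standard methods can diverge when the local gradients are not globally Lipschitz. Their remedy uses gradient tracking and projections onto common growing balls. Bo and Wang [7] treat generalized smoothness on directed graphs by clipping a tracked gradient. Both remedies use information other than relative states.

These works examine particular algorithms. The claim in [3] suggests a question about the information itself: *how much nonconvexity can any coupling based on relative states overcome?* Questions about the maximal capability of feedback were studied, for other systems, by Xie and Guo [8]. To our knowledge, this one has not been considered.

We answer it for deterministic algorithms with locally bounded inputs. Suppose that the sum is strongly convex and that the local gradients are $M(R)$-Lipschitz on the ball of radius $R$.

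1. If the dimension is at least two and $\int_1^\infty R/M(R)\,\mathrm dR<\infty$, every such algorithm fails, even a centralized one that knows $M$. In particular, the convergence theorems of [3] do not hold as stated.
2. If the integral diverges, the state equations of [3] with a new gain law converge globally, with finite gains, on strongly connected weight-balanced graphs. No knowledge of $M$ and no global graph information are needed. This covers all polynomial local costs of degree at most four, including those unbounded below. For unbalanced graphs, each agent also needs its own out-weight.
3. For convex local costs, the same algorithms need no growth condition. In dimension one, any $M$ is admissible if the gain law is chosen according to $M$.

Sections II and III contain the preliminaries and the problem. Section IV proves the impossibility result. Sections V and VI give the algorithms for balanced and unbalanced graphs. Section VII presents an example, and Section VIII concludes.

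## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $[p]_+=\max(p,0)$. Vectors $x_1,\dots,x_N\in\mathbb R^n$ are stacked into $x\in\mathbb R^{Nn}$. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with $I_n$, which we suppress. With $\Pi=\frac1N\mathbf 1_N\mathbf 1_N^{\mathrm T}$, write
$$s=\Pi x,\qquad d=x-s .$$
Knowing $d$ is equivalent to knowing all differences $x_i-x_j$. Differential inequalities hold almost everywhere. The letter $C$ denotes positive constants that may change from line to line.

### B. Graph Theory

The directed graph $\mathcal G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$, with $a_{ii}=0$. Agent $i$ receives from agent $j$ when $a_{ij}>0$. The Laplacian is given by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The out-weight of agent $i$ is $o_i=\sum_ja_{ji}$. The graph is weight-balanced if $\mathbf 1_N^{\mathrm T}\mathcal L=0$.

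*Lemma 1 (see, e.g., [9]):* If $\mathcal G$ is strongly connected, then $\ker\mathcal L$ is spanned by $\mathbf 1_N$, and $\mathcal L$ has a positive left null vector. If $\mathcal G$ is also weight-balanced, then $\mathcal L$ has range $\mathbf 1_N^\perp$, and there is $\lambda>0$ with $z^{\mathrm T}\mathcal Lz\ge\lambda\|z\|^2$ for all $z\in\mathbf 1_N^\perp$.

## III. Problem Statement

The agents seek the solution $x^\star$ of
$$\min_{z\in\mathbb R^n}f(z),\qquad f=\sum_{i=1}^Nf_i. \tag{1}$$

*Assumption 1:* Each $f_i$ is differentiable with a locally Lipschitz gradient, and $f$ is $m$-strongly convex for some $m>0$.

*Assumption 2:* $\mathcal G$ is strongly connected.

Let $\Lambda(R)$ be the smallest number, not less than one, such that every $\nabla f_i$ is $\Lambda(R)$-Lipschitz on $\{\|z\|\le R\}$. For a nondecreasing $M:[0,\infty)\to[1,\infty)$, let $\mathcal F(M)$ be the class of costs satisfying Assumption 1 and $\Lambda\le M$.

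*Definition 1:* A *relative-information algorithm* has the form
$$\dot x_i=-k_i(t)\nabla f_i(x_i)+u_i(t), \tag{2}$$
where $k_i$ is positive and locally Lipschitz, $u_i$ is measurable and locally bounded, and the restriction of $(k,u)$ to $[0,t]$ is a deterministic function of the restriction of $d$ to $[0,t]$. Solutions are locally Lipschitz functions satisfying (2) almost everywhere, and they are assumed to exist locally from every initial state. The algorithm *solves* $\mathcal F(M)$ if, for all costs in $\mathcal F(M)$, every maximal solution is defined on $[0,\infty)$ and satisfies $x_i(t)\to x^\star$ for all $i$.

The rule that produces $(k,u)$ may be centralized, discontinuous or time-varying. It may have memory and internal states, and it may depend on $\mathcal G$ and $M$. For fixed initial values of their internal states, the continuous-communication algorithms of [1]–[4] are of this type.

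The decisive condition will be
$$\int_1^\infty\frac{R}{\Lambda(R)}\,\mathrm dR=\infty. \tag{3}$$

## IV. A Limit on All Relative-Information Algorithms

An escape that cannot be seen in the output is a known obstruction to global output feedback, due to Mazenc, Praly and Dayawansa [10]. Here we construct such an escape from gradient fields with a prescribed sum and a prescribed growth bound.

*Theorem 1:* Let $n\ge2$, and let $M:[0,\infty)\to[1,\infty)$ be nondecreasing with $\int_1^\infty R/M(R)\,\mathrm dR<\infty$. For every relative-information algorithm there are costs in $\mathcal F(M)$, with $f(z)=\frac N2\|z\|^2$, and a solution of (2) that escapes to infinity in finite time while $d$, $k$ and $u$ remain bounded.

*Proof:* Let $b_1,b_2$ be the first two coordinate vectors, and let $z^1,z^2$ be the corresponding coordinates of $z$.

*Step 1: A reference solution.* Run the algorithm with all costs equal to $\frac12\|z\|^2$ from $x_i^0(0)=4ib_2$. This gives signals satisfying
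$$\dot x_i^0=-k_ix_i^0+u_i .$$
Choose $\tau>0$ such that the solution exists and $\|x_i^0(t)-x_i^0(0)\|<1$ on $[0,\tau]$. Let $\xi_i$ be the first coordinate of $x_i^0$. The functions $\xi_i$ and $1/k_i$ have a common Lipschitz constant $\ell\ge1$ on $[0,\tau]$. The constants $C$ below are independent of the parameters $\varepsilon$ and $\sigma_0$ introduced in Step 2.

*Step 2: A speed profile.* Put $M_1(R)=\min\{M(R/4),R^3\}$. This function is nondecreasing and $R/M_1(R)$ is integrable on $[1,\infty)$. Integration over $[R/2,R]$ shows that $R^2/M_1(R)\to0$. Define
$$V(\sigma)=\Big(\int_\sigma^\infty\frac{\mathrm dR}{M_1(R)}\Big)^{-1},\qquad\sigma\ge1 .$$
Then $V$ is increasing and locally Lipschitz, and $\int_1^\infty\mathrm d\sigma/V(\sigma)<\infty$ by Fubini's theorem. Moreover,
$$\frac{\sigma}{V(\sigma)}\le\int_\sigma^\infty\frac{R\,\mathrm dR}{M_1(R)}\to0,\qquad \sigma V(\sigma)\le M_1(2\sigma).$$
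In particular $V(\sigma)\le8\sigma^2$. Since $V'=V^2/M_1$, for large $\sigma$ we have
$$V'(\sigma)\le V(\sigma),\qquad 2\sigma V(2\sigma)\le M(\sigma). \tag{4}$$

Given $\varepsilon\in(0,1)$, let $\dot\sigma=\varepsilon V(\sigma)$ with $\sigma(0)=\sigma_0$. Take $\sigma_0$ so large that (4) and $\varepsilon V(\sigma)\ge\sigma\ge2\ell$ hold on $[\sigma_0-1,\infty)$, that $M(\sigma_0-1)\ge2$, and that $\sigma$ escapes at a time $T<\tau$.

*Step 3: The costs.* The function $p_i=\sigma+\xi_i$ satisfies $\dot p_i\ge\dot\sigma/2$. It is therefore a locally bi-Lipschitz bijection from $[0,T)$ onto $[\sigma_0,\infty)$. Define $g_i$ on $[\sigma_0,\infty)$ by
$$g_i(p_i(t))=\sigma(t)+\dot\sigma(t)/k_i(t). \tag{5}$$
Extend it continuously, by zero on $(-\infty,\sigma_0-1]$ and affinely in between. Let $G_i(p)=\int_{-\infty}^pg_i$.

Equation (5) and its derivative give $|g_i(p_i)|\le C\varepsilon V(\sigma)$ and
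$$|g_i'(p_i)|\le C(1+\varepsilon V'(\sigma))\le C\varepsilon V(\sigma).$$
We have $\sigma\le2p_i$, and $\sigma_0\le2p$ on the affine part. Hence (4) yields, for $p\ge\sigma_0-1$,
$$|G_i(p)|+|g_i(p)|+|g_i'(p)|\le C\varepsilon\,pV(2p)\le C\varepsilon M(p). \tag{6}$$

Fix a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$h_i(z)=G_i(z^1)\chi(z^2-4i),\qquad f_i(z)=\tfrac12\|z\|^2-h_i(z)+h_{i+1}(z),$$
for $i=1,\dots,N$, with $h_{N+1}=h_1$. The sum of these costs is $\frac N2\|z\|^2$. We have $\Lambda(R)=1$ for $R\le\sigma_0-1$, and (6) gives $\Lambda(R)\le1+C\varepsilon M(R)$ for larger $R$. Choosing first $\varepsilon$ with $C\varepsilon\le\frac12$, and then $\sigma_0$, we obtain $\Lambda\le M$.

*Step 4: The escape.* Let $x_i=x_i^0+\sigma b_1$ on $[0,T)$. Its relative states are those of $x^0$, so the algorithm produces the same $k$ and $u$. Near $x_i(t)$ we have $h_i(z)=G_i(z^1)$, and all other $h_j$ vanish. By (5),
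$$\nabla f_i(x_i)=x_i^0-(\dot\sigma/k_i)b_1 .$$
Thus $-k_i\nabla f_i(x_i)+u_i=\dot x_i^0+\dot\sigma b_1=\dot x_i$. So $x$ solves (2), and it escapes at time $T$. ∎

*Remark 1:* Theorem 1 contradicts Theorems 1 and 2 of [3] for $n\ge2$. The proofs there use Lipschitz constants on the set $\|x-\tilde x\|\le\|x(0)-\tilde x\|$, where $\tilde x$ is the equilibrium, without showing that the trajectory stays in this set.

*Remark 2:* Theorem 1 does not cover randomized algorithms, or algorithms that process gradient values or absolute positions, such as those of [6] and [7].

## V. Distributed Adaptive Algorithm on Weight-Balanced Directed Graphs

Let $e_i=\sum_ja_{ij}(x_i-x_j)$, and consider
$$\dot v_i=\alpha_ie_i, \tag{7a}$$
$$\dot x_i=-\nabla f_i(x_i)-\alpha_ie_i-\sum_{j=1}^Na_{ij}(v_i-v_j), \tag{7b}$$
$$\dot\alpha_i=\alpha_i^2\,\theta(\alpha_i)\Big(\psi(\|e_i\|)+\sum_{j=1}^Na_{ij}[\alpha_j-\alpha_i]_+\Big), \tag{7c}$$
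with $\alpha_i(0)>0$. The basic choice is
$$\theta\equiv1,\qquad\psi(p)=p+p^3 .$$
It suffices for every result except the one for $n=1$ in Theorem 4. For that result we allow any locally Lipschitz $\theta\ge1$ and any nondecreasing locally Lipschitz $\psi$ such that
$$\psi(0)=0,\qquad\psi(p)\ge p+p^3,\qquad\Theta(a):=\int_1^a\frac{\mathrm d\alpha}{\alpha\theta(\alpha)}\to\infty\ \text{ as }a\to\infty. \tag{8}$$

Equations (7a) and (7b) are those of [3] with unit static gains and without the term $\beta_i$. The sum in (7c) is a max-consensus term; the idea of letting adaptive gains seek agreement appears in [11]. The essential feature of (7c) is the factor $\alpha_i^2$. It makes the positive quantity $1/\alpha_i(t)$ an upper bound on the integral of all future errors of agent $i$.

For the analysis, move $x^\star$ to the origin. This replaces $\Lambda(R)$ by a function not exceeding $\Lambda(R+\|x^\star\|)$, and so preserves (3). Put $F(x)=\sum_if_i(x_i)-f(0)$ and $\mu=m/N$. Then
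$$\Pi\nabla F(0)=0,\qquad s^{\mathrm T}\nabla F(s)\ge\mu\|s\|^2,\qquad F(s)\ge\tfrac\mu2\|s\|^2 .$$

Fix a maximal solution on $[0,T)$, where $T\le\infty$. From now on, $C$ may depend on the problem and this solution, but not on $t$ or $R$. Write
$$y_i=\alpha_ie_i,\qquad\bar\alpha=\max_i\alpha_i,\qquad\underline\alpha=\min_i\alpha_i .$$
All gains are nondecreasing. By Lemma 1,
$$C^{-1}\|d\|\le\|e\|\le C\|d\|. \tag{9}$$

We write the dynamics in a form that will also serve in Section VI:
$$\dot x=-\nabla F(x)-\mathcal L_0v-y+w,\qquad\dot v=y. \tag{10}$$
Here $\mathcal L_0$ is the Laplacian of a strongly connected weight-balanced graph, and there is a function $\delta\ge0$ with
$$\|y-\bar\alpha\mathcal L_0d\|\le\delta\|d\|,\quad\|w\|+\|w\|^2\le\delta,\quad\delta\le C\bar\alpha,\quad\int_0^T\delta<\infty. \tag{11}$$
For (7), take $\mathcal L_0=\mathcal L$, $w=0$ and $\delta=C(\bar\alpha-\underline\alpha)$. The integrability of $\delta$ follows from the next lemma, which uses only (7a), (7c), (8), (9) and Assumption 2.

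*Lemma 2:* For all $t\in[0,T)$,
$$\int_0^T\Big(\|d\|+\|d\|^3+\bar\alpha-\underline\alpha+\sum_i\psi(\|e_i\|)\Big)<\infty, \tag{12}$$
$$\int_t^T\|d\|\le C\bar\alpha(t)^{-2/3}, \tag{13}$$
$$\int_0^t\|y\|^2\le N\bar\alpha(t),\quad\int_0^t\|y_i\|\le\Theta(\bar\alpha(t))+C,\quad\|v(t)\|\le C\ln(2+\bar\alpha(t)). \tag{14}$$
If $d$ is bounded and $\int_0^T\bar\alpha\|d\|<\infty$, then $\bar\alpha$ is bounded.

*Proof:* Following a path from a node of smallest gain to one of largest gain gives $\bar\alpha-\underline\alpha\le C\sum_{i,j}a_{ij}[\alpha_j-\alpha_i]_+$. Divide (7c) by $\alpha_i^2$, integrate, and sum over $i$. By (8) and (9), the integral in (12), taken over $[t,T)$, is at most $C/\underline\alpha(t)$. This proves (12).

Let $t'$ be the first time in $[t,T)$ at which $\underline\alpha\ge\bar\alpha(t)/2$, with $t'=T$ if there is none. On $[t,t')$ we have $\bar\alpha-\underline\alpha\ge\bar\alpha(t)/2$, so $t'-t\le C/\bar\alpha(t)$. Hölder's inequality and (12) give $\int_t^{t'}\|d\|\le C\bar\alpha(t)^{-2/3}$. The integral over $[t',T)$ is at most $C/\bar\alpha(t)$. Since $\bar\alpha(t)\ge\bar\alpha(0)>0$, (13) follows.

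Because $\psi(p)\ge\max(p,p^2)$, we have $\dot\alpha_i\ge\|y_i\|^2$ and $\frac{\mathrm d}{\mathrm dt}\Theta(\alpha_i)\ge\|y_i\|$. Together with $\Theta(a)\le\ln(2+a)$, this proves (14).

At a node of largest gain, the sum in (7c) vanishes. If $d$ is bounded, it follows that $\frac{\mathrm d}{\mathrm dt}\Theta(\bar\alpha)\le C\bar\alpha\|d\|$. The last claim now follows from (8). ∎

Take the inner product of the first equation of (10) with $s$ and with $d$. Using $\Pi\mathcal L_0=0$, (11) and Lemma 1, we find that, whenever $\|x\|\le R$,
$$\tfrac{\mathrm d}{\mathrm dt}\|s\|\le-\mu\|s\|+\Lambda(R)\|d\|+\delta(1+\|d\|), \tag{15}$$
$$\tfrac{\mathrm d}{\mathrm dt}\|d\|\le-\lambda\bar\alpha\|d\|+\|\nabla F(x)+\mathcal L_0v\|+\delta(1+\|d\|). \tag{16}$$

*Lemma 3:* If $x$ is bounded on $[0,T)$, then $T=\infty$, $x(t)\to0$, and all $v_i$ and $\alpha_i$ have finite limits.

*Proof:* Integrating (15) and using (12) gives $\int_0^T\|x\|<\infty$. By Lemma 1, there is $v^\star$ with $\mathcal L_0v^\star=-\nabla F(0)$. Put $\zeta=(I-\Pi)(x+v-v^\star)$, which is analogous to the sum of variables used in [3]. Then
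$$\nabla F(x)+\mathcal L_0v=\nabla F(x)-\nabla F(0)+\mathcal L_0(\zeta-d),$$
and $\dot\zeta=-(I-\Pi)(\nabla F(x)+\mathcal L_0v-w)$. Hence
$$\tfrac{\mathrm d}{\mathrm dt}\|\zeta\|\le-\lambda\|\zeta\|+C\|x\|+\delta .$$
So $\|\zeta\|$ is integrable, and therefore so is $\|\nabla F(x)+\mathcal L_0v\|$.

Integrating (16) now gives $\int_0^T\bar\alpha\|d\|<\infty$. By Lemma 2, the gains are bounded and $\|\dot v\|$ is integrable. All states are thus bounded, so $T=\infty$, and $v$ and the gains converge. Finally, $\|x\|$ is integrable and $\dot x$ is bounded, which implies $x(t)\to0$. ∎

*Theorem 2:* Let Assumptions 1 and 2 and condition (3) hold, and let $\mathcal G$ be weight-balanced. For all $x_i(0),v_i(0)\in\mathbb R^n$ and $\alpha_i(0)>0$, the solution of (7) exists on $[0,\infty)$ and $x_i(t)\to x^\star$ for every $i$. All $v_i$ and $\alpha_i$ converge to finite values.

*Proof:* By Lemma 3, it suffices to show that $x$ is bounded. Suppose that it is not. We will bound from below the error integral spent in crossing each dyadic shell, and contradict (12).

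Condition (3) implies $\sum_{j\ge0}4^j/\Lambda(2^j)=\infty$. Call $R=2^j$ *regular* if $\Lambda(R)\le R^{9/4}$. The other radii contribute at most $\sum_j2^{-j/4}$ to this series. With $K=K(R)=\max\{\Lambda(R),R^2\}$, we therefore have
$$R^2\le K\le R^{9/4}\ \text{ for regular }R,\qquad\sum_{R\text{ regular}}\frac{R^2}{K(R)}=\infty. \tag{17}$$

Let $R$ be regular and large. Let $t_2$ be the first time at which $\|x\|=R$, and let $t_0$ be the last earlier time at which $\|x\|=R/2$. Choose $t_1\in(t_0,t_2)$ with $\|x(t_1)\|=3R/4$. The intervals $(t_0,t_2)$ belonging to different $R$ are disjoint.

*Step 1: The disagreement is $o(R)$.* The function $-\lambda a+C\ln(2+a)$ is bounded above for $a>0$. Hence (14) and (16) give, on $[0,t_2]$,
$$\tfrac{\mathrm d}{\mathrm dt}\|d\|\le CR\Lambda(R)+2\delta\|d\|\qquad\text{whenever }\|d\|\ge1. \tag{18}$$
Thus $D=\max(1,\|d\|)^4$ satisfies $\dot D\le CKR\|d\|^3+8\delta D$. Gronwall's inequality and (12) yield $D\le CKR$, so
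$$\|d\|\le CR^{13/16}\quad\text{on }[0,t_2]. \tag{19}$$

*Step 2: The gains at $t_1$ are $o(R^2)$.* By (19), $\|s(t_2)\|-\|s(t_1)\|\ge R/4-o(R)$. Integrate (15) over $[t_1,t_2]$. The term containing $\delta$ contributes $o(R)$, so (13) gives $R/8\le C\Lambda(R)\bar\alpha(t_1)^{-2/3}$. That is,
$$\bar\alpha(t_1)\le C\big(\Lambda(R)/R\big)^{3/2}. \tag{20}$$
For regular $R$, it follows that $\bar\alpha\le CR^{15/8}$ on $[0,t_1]$.

*Step 3: An energy estimate.* Define
$$H=F(x)+x^{\mathrm T}\mathcal L_0v,\qquad E(t)=\tfrac12\int_0^t\|\dot x\|^2 .$$
Since $x^{\mathrm T}\mathcal L_0=d^{\mathrm T}\mathcal L_0$, equation (10) gives
$$\begin{aligned}\dot H&=-\|\dot x\|^2-(y-w)^{\mathrm T}\dot x+d^{\mathrm T}\mathcal L_0y\\&\le-\tfrac12\|\dot x\|^2+C\big(\|y\|^2+\|w\|^2+\|d\|^2\big).\end{aligned}$$
By (11), (12) and (14), $E+H\le C\bar\alpha$ on $[0,T)$.

On $[t_0,t_1]$, both $x$ and $s$ lie in the ball of radius $R$, where $\nabla F$ is $K$-Lipschitz. Therefore $F(s)\le F(x)-\nabla F(x)^{\mathrm T}d+\frac K2\|d\|^2$, and (10) gives
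$$H\ge F(s)-(\dot x+y-w)^{\mathrm T}d-\tfrac K2\|d\|^2 .$$
By (11), $|(y-w)^{\mathrm T}d|\le C\bar\alpha(1+\|d\|^2)$. Combining these estimates,
$$E+F(s)\le\|\dot x\|\|d\|+\big(\tfrac K2+C\bar\alpha\big)\|d\|^2+C\bar\alpha .$$
On this interval $\|s\|\ge R/4$, so $F(s)\ge\mu R^2/32$. Also $\bar\alpha=o(R^2)$ and $K\ge R^2$. For large $R$ we conclude that
$$E\le\|\dot x\|\|d\|+K\|d\|^2\quad\text{on }[t_0,t_1]. \tag{21}$$
Moreover, (10) gives $\|\dot x\|\le CKR$ there. Hence (19) and (21) imply $E\le CKR^{29/16}$ on $[t_0,t_1]$.

*Step 4: The cost of a crossing.* On $[t_0,t_1]$, put $\rho=\sqrt{E/(2K)}$. This function is nondecreasing, and it is positive because $x(t_0)\ne x(0)$. It satisfies
$$\|\dot x\|^2=8K\rho\dot\rho,\qquad\rho(t_1)=o(R).$$
Split $[t_0,t_1]$ into $J_1=\{\rho\le\|d\|\}$ and $J_2=\{\rho>\|d\|\}$.

On $J_2$, (21) gives $\|\dot x\|\ge K\rho$, and hence $\|\dot x\|=8K\rho\dot\rho/\|\dot x\|\le8\dot\rho$. Thus $\int_{J_2}\|\dot x\|\le8\rho(t_1)=o(R)$. The path on $[t_0,t_1]$ has length at least $R/4$, so $\int_{J_1}\|\dot x\|\ge R/8$ for large $R$.

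By the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac{R^2}{64}&\le\int_{J_1}\frac{\|\dot x\|^2}{\rho+\rho^3}\ \int_{J_1}(\rho+\rho^3)\\&\le8K\int_{t_0}^{t_1}\frac{\dot\rho}{1+\rho^2}\ \int_{t_0}^{t_1}\big(\|d\|+\|d\|^3\big)\\&\le4\pi K\int_{t_0}^{t_1}\big(\|d\|+\|d\|^3\big).\end{aligned}$$
Divide by $K$ and sum over all large regular $R$. The left side diverges by (17), and the right side is finite by (12). This contradiction shows that $x$ is bounded. ∎

*Remark 3:* Agent $i$ uses only its relative error and the values $v_j,\alpha_j$ of its neighbors. It needs none of $N$, $m$, $\lambda$ or $\Lambda$. The limiting gains are finite but may be very large. No convergence rate or robustness to persistent noise is asserted.

## VI. Distributed Adaptive Algorithm on Unbalanced Directed Graphs

Suppose first that a positive left null vector $r$ of $\mathcal L$ is known, as in [3]. Then the weights $r_ia_{ij}$ are balanced, and Theorem 2 applies.

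Without $r$, the graph can be balanced online by node weights, an idea taken from [12]. We run the balancing at the speed of the adaptive gains, which keeps the amplified imbalance integrable however large the gains become. Redefine $e_i=\sum_ja_{ij}c_j(x_i-x_j)$, keep (7a) and (7c), and replace (7b) by
$$\dot x_i=-\nabla f_i(x_i)-\alpha_ie_i-\sum_{j=1}^Na_{ij}c_j(v_i-v_j), \tag{22a}$$
$$\dot c_i=\alpha_i\Big(\sum_{j=1}^Na_{ij}c_j-o_ic_i\Big). \tag{22b}$$
We call this algorithm (22). Each agent must know its out-weight $o_i$ and transmit the additional scalar $c_i$.

*Theorem 3:* Let Assumptions 1 and 2 and condition (3) hold. For all $x_i(0),v_i(0)\in\mathbb R^n$ and $\alpha_i(0),c_i(0)>0$, the conclusions of Theorem 2 hold for algorithm (22).

*Proof:* See Appendix A. ∎

The obstruction in Theorem 1 requires both nonconvexity and a second dimension.

*Theorem 4:* Theorems 2 and 3 remain valid without condition (3) in each of the following cases.

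1. Every $f_i$ is convex.
2. $n=1$, the costs belong to $\mathcal F(M)$ for an arbitrary given $M$, and $\theta,\psi$ satisfying (8) are chosen suitably, depending only on $M$.

*Proof:* See Appendix B. ∎

Algorithms (7) and (22) are relative-information algorithms with $k_i\equiv1$. Theorems 1, 3 and 4 therefore answer the question of Section I.

*Corollary 1:* Let $\mathcal G$ be strongly connected, and let $M:[0,\infty)\to[1,\infty)$ be nondecreasing. For $n\ge2$, some relative-information algorithm solves $\mathcal F(M)$ if and only if
$$\int_1^\infty\frac R{M(R)}\,\mathrm dR=\infty .$$
In that case, (22) with $\theta\equiv1$ and $\psi(p)=p+p^3$ solves it. For $n=1$, every class $\mathcal F(M)$ is solved by some relative-information algorithm.

*Remark 4:* For $n\ge2$, growth of order $R^2\ln R$ can be handled, while growth of order $R^2(\ln R)^{1+\varepsilon}$ cannot, for any $\varepsilon>0$. Polynomials of degree at most four have $\Lambda(R)=O(R^2)$ and are always covered when their sum is strongly convex. Within Definition 1 and for $n\ge2$, centralization and knowledge of $M$ make no further class $\mathcal F(M)$ solvable.

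## VII. An Example

The change of gain law matters well below the threshold. Take $n=1$, $N=2$, $a_{12}=a_{21}=1$, and
$$f_1(z)=\tfrac12z^2-\tfrac13z^3,\qquad f_2(z)=\tfrac12z^2+\tfrac13z^3 .$$
Cancelling cubic terms also appear in [6]. Here $\Lambda(R)=O(R)$, so (7) converges from every initial state by Theorem 2.

Now apply the algorithm of [3] with unit static gains. It uses the gain $\alpha_i+e_i^2$ in (7a) and (7b), with $\dot\alpha_i=e_i^2$. Let $\alpha_1(0)=\alpha_2(0)$, so that $\alpha_1=\alpha_2=\alpha$ at all times. In the variables $p=(x_1+x_2)/2$, $q=(x_1-x_2)/2$ and $\nu=v_1-v_2$,
$$\begin{aligned}\dot p&=p(2q-1),&\dot q&=p^2+q^2-q-2(\alpha+4q^2)q-\nu,\\ \dot\alpha&=4q^2,&\dot\nu&=4(\alpha+4q^2)q .\end{aligned}$$
Consider the region
$$p>1000,\qquad p^{1/2}<q<p^{2/3},\qquad0<\alpha<p,\qquad0<\nu<p^2/2 .$$
On its closure, $\dot p>pq$, $\ 0<\dot\alpha<pq$, and $0<\dot\nu\le4(p+4p^{4/3})q<p\dot p$. At $q=p^{2/3}$ we have $\dot q\le p^2+q^2-8q^3<0$. At $q=p^{1/2}$ we have
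$$\dot q\ge\tfrac12p^2-10p^{3/2}>p>\tfrac{\mathrm d}{\mathrm dt}p^{1/2}.$$
The region is therefore forward invariant, and $\dot p>p^{3/2}$ in it. For instance, the solution with $x(0)=(2100,1900)$, $v(0)=(1,0)$ and $\alpha(0)=1$ escapes before $t=0.05$.

## VIII. Conclusion

For costs with a strongly convex sum in dimension at least two, the reach of deterministic relative-information algorithms is decided by the integral of $R/M(R)$. When it is finite, the agents can escape together without any change in their relative states. When it diverges, one distributed adaptive law gives global convergence with finite gains on every strongly connected directed graph, using out-weights if the graph is unbalanced. We leave open whether randomized coupling can move this threshold.

## Appendix

### A. Proof of Theorem 3

Lemma 1, applied to the reversed graph, gives a positive vector $c^\star$ with $\sum_ja_{ij}c_j^\star=o_ic_i^\star$. The Laplacian $\mathcal L^\star$ with weights $a_{ij}c_j^\star$ is weight-balanced. The ratios $\omega_i=c_i/c_i^\star$ satisfy
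$$c_i^\star\dot\omega_i=-\alpha_i(\mathcal L^\star\omega)_i .$$
Hence $\max_i\omega_i$ is nonincreasing and $\min_i\omega_i$ is nondecreasing. In particular, $c$ remains in a compact subset of the positive orthant. Let $\mathcal L(t)$ be the Laplacian with weights $a_{ij}c_j(t)$. By compactness, $e=\mathcal L(t)d$ satisfies (9) uniformly in $t$, so Lemma 2 applies.

Let $\tilde\omega$ be $\omega$ minus its $c^\star$-weighted mean, and put $Q=\sum_ic_i^\star\tilde\omega_i^2$. By Lemma 1, there is $\kappa>0$ with $\tilde\omega^{\mathrm T}\mathcal L^\star\tilde\omega\ge\kappa Q$. Thus
$$\dot Q=-2\sum_i\alpha_i\tilde\omega_i(\mathcal L^\star\tilde\omega)_i\le\big(-2\kappa\bar\alpha+C(\bar\alpha-\underline\alpha)\big)Q .$$
Set $\eta(t)=\exp(-\kappa\int_0^t\bar\alpha)$. By (12), $Q\le C\eta^2$.

The nested intervals $[\min_i\omega_i(t),\max_i\omega_i(t)]$, $t<T$, have a common point $\omega_0>0$. With $\mathcal L_0=\omega_0\mathcal L^\star$, we obtain $\|\mathcal L(t)-\mathcal L_0\|\le C\eta(t)$.

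Now (10) holds with $w=(\mathcal L_0-\mathcal L(t))v$. By (14),
$$\|w\|+\|w\|^2\le C\eta\ln^2(2+\bar\alpha)\le C\bar\alpha\eta .$$
Also $\|y-\bar\alpha\mathcal L_0d\|\le C(\bar\alpha-\underline\alpha+\bar\alpha\eta)\|d\|$ and $\int_0^T\bar\alpha\eta\le1/\kappa$. Therefore (11) holds with $\delta=C(\bar\alpha-\underline\alpha+\bar\alpha\eta)$.

The proofs of Lemma 3 and Theorem 2 use the dynamics only through (10), (11) and Lemma 2. Since the additional state $c$ is bounded, they apply unchanged. ∎

### B. Proof of Theorem 4

The derivations of (9)–(16) and Lemma 3 did not use (3), for either algorithm. It remains to prove that $x$ is bounded.

*Case 1.* Applying (13) on the time intervals where $2^j\le\bar\alpha<2^{j+1}$ gives
$$\int_0^T\|d\|\ln(2+\bar\alpha)\le C+C\sum_{j\ge0}(j+1)2^{-2j/3}<\infty .$$
Convexity gives $x^{\mathrm T}\nabla F(x)\ge x^{\mathrm T}\nabla F(0)=d^{\mathrm T}\nabla F(0)$. By (10), (11) and (14),
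$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x\|^2\le C\|d\|\ln(2+\bar\alpha)+\delta\big(\|x\|^2+\|x\|\big).$$
Gronwall's inequality shows that $x$ is bounded.

*Case 2.* Choose $\psi$ and $\theta$ satisfying (8) such that, for $R\ge1$,
$$\psi(R^{1/3})\ge R\,M(2R),\qquad\Theta\big(M(2R)^2\big)\le\sqrt R. \tag{23}$$
A suitable $\psi$ exists because $M$ is locally bounded. To construct $\theta$, take $l_0=1$ and $l_j\ge\max\{3l_{j-1},M(2(j+1)^2)^2\}$. Let $\theta=1$ on $(0,1]$ and at each $l_j$. On $[l_{j-1},l_j]$, let $\theta-1$ be a tent function whose height makes $\Theta(l_j)-\Theta(l_{j-1})=1$; this is possible because $\ln3>1$. Then $\Theta(l_j)=j$, and (23) follows by taking $j=\lfloor\sqrt R\rfloor$.

After the shift of the origin, $\Lambda(R)\le M(2R)$ for large $R$. Suppose that $x$ is unbounded. For large $R$, define $t_1,t_2$ as in the proof of Theorem 2. Inequality (18) does not require $R$ to be regular. So on $[0,t_2]$, the function $\phi(t)=\|d(t)\|\exp(-2\int_0^t\delta)$ satisfies $\dot\phi\le CRM(2R)$ whenever $\phi\ge1$.

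If $\phi$ reached $2\sqrt R$, it would spend time at least $1/(C\sqrt R\,M(2R))$ above $\sqrt R$. During that time $\max_i|e_i|\ge R^{1/3}$, by (9). By (23), the integral in (12) would then be at least $\sqrt R/C$, which is impossible for large $R$. Hence $\|d\|\le C\sqrt R$ on $[0,t_2]$.

The derivation of (20) needs only $\|d\|=o(R)$. It gives $\bar\alpha(t_1)\le M(2R)^2$ for large $R$. From (14) and (23),
$$\sum_i\int_0^{t_1}|y_i|+\sup_{[0,t_1]}\|v\|\le C\sqrt R. \tag{24}$$

After reflecting the line if necessary, $x_i(t_1)=3R/(4\sqrt N)+O(\sqrt R)$ for every $i$. Every agent has therefore crossed $I=[R/(4\sqrt N),R/(2\sqrt N)]$ from left to right by time $t_1$. Since $\sum_if_i'(z)\ge mz$ on $I$, there is an agent $i$ for which
$$I_i=\{z\in I:f_i'(z)\ge mz/N\}$$
has measure $|I_i|\ge|I|/N$.

While $x_i\in I_i$, the derivative $f_i'(x_i)$ is at least $R/C$. By (24), it dominates the term containing $v$ in (7b) or (22a), so $\dot x_i\le|y_i|$ at these times. A change of variables gives
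$$\frac R{4N^{3/2}}\le|I_i|=\int_0^{t_1}\mathbb 1_{I_i}(x_i)\,\dot x_i\le\int_0^{t_1}|y_i|\le C\sqrt R .$$
This is false for large $R$, so $x$ is bounded. ∎
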